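# Treatment Effect Estimation for Longitudinal Data with Dense Confounding and Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of heavy-tailed outcomes when confounders are numerous and not sparse. The model is a linear location shift, and the treatment is linear in the confounders up to independent sub-Gaussian noise. The errors are identically distributed with tail index $a\in(0,2)$. They may be arbitrarily dependent within subjects, each of whom has a bounded number of visits. With $N$ observations and $k\gtrsim\log N$ residual degrees of freedom, the minimax rate for the treatment effect, in the worst case over confounder matrices, is
$$k^{-1/2}\big[(N/k)\{1+\log(N/k)\}\big]^{1/a-1/2}.$$
For Cauchy errors, consistent estimation on all designs is therefore possible exactly when $k\gg\sqrt{N\log N}$. Apart from the logarithm, the lower bound holds for every design whose residual leverages are $O(k/N)$. We also construct a polynomial-time confidence interval. It attains the minimax rate when $a>1$ and $k\ge N^{1-a/2}$. Under a tail bound on the conditional error densities, it has length $O(N^{-1/2})$ on every design with $k$ proportional to $N$, even when the errors have no mean.

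**Keywords:** Cauchy Errors; Dense Confounding; Longitudinal Data; Minimax Rate; Quantile Treatment Effect.

## 1 Introduction

Observational studies often have to adjust for many confounders while guarding against extreme outcomes. Qiu et al. (2025) address both needs with an orthogonal quantile random forest, which remains stable under Cauchy errors. Like related robust methods (Belloni et al., 2019; Čížek and Čížková, 2026; Qiu et al., 2026), it relies on an accurate first-stage fit of the confounding effects, which is obtained from sparsity.

Their lung cancer study shows why one would like to do without that fit. First, heterogeneous effects are estimated locally. The study has 346 patients, 1,383 measurements and 100 confounders, so a neighborhood holding a tenth of the patients has only about 138 measurements. Second, one intercept per patient would remove additive time-invariant hidden confounding, but these intercepts are not sparse and would use up nearly all the remaining degrees of freedom. Third, a clinical confounder matrix has little in common with a Gaussian random matrix. In such a regression one extreme error spreads over many residuals, and it is unclear whether robustness is possible at all.

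Robust regression with many covariates goes back to Huber (1973). When the dimension is proportional to the sample size, precise results are available for Gaussian and related random designs (El Karoui et al., 2013; Donoho and Montanari, 2016), including with heavy tails (Bellec et al., 2022). For fixed designs, Lei et al. (2018) require sub-Gaussian errors, a strongly convex loss and conditions on the design. Cattaneo et al. (2018) treat least squares under moment assumptions. d'Orsi et al. (2021) allow very heavy contamination but require a well-spread design.

The closest work is that of Wen et al. (2025), who use the same outcome and treatment equations as we do. Their permutation test is exact for any design with fewer than $N/2$ columns. With $1+t$ error moments, $0\le t\le1$, it detects effects of order $N^{-t/(1+t)}$, so its power guarantee does not cover Cauchy errors. Their lower bound is for a class that does not impose our Assumption 1 on the treatment noise.

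We make three contributions. First, we find the minimax rate as a function of the tail index and the residual degrees of freedom, including its logarithmic factor. On balanced designs, infinite-variance tails leave the rate unchanged only when a fixed fraction of the degrees of freedom remains. Second, in that regime we give a polynomial-time root-$N$ confidence interval for every design and every positive tail index, under a density bound. We know of no earlier procedure with this guarantee for Cauchy errors. Third, after localization, both procedures estimate a Lipschitz heterogeneous effect at the optimal nonparametric rate, with dense confounders numbering any fixed fraction below one of the local sample size.

Our procedures build on several known ideas. The first combines least trimmed squares (Rousseeuw, 1984) with the exponential mechanism (McSherry and Talwar, 2007). Randomizing a selection to protect later inference is familiar from Dwork et al. (2015) and Zrnic and Jordan (2023). The second uses greedy approximation (Barron et al., 2008), a leverage rescaling in the spirit of Forster (2002), and an analogue of individual privacy accounting (Feldman and Zrnic, 2021). Chandrasekaran et al. (2025) showed that a random support makes sparse regression tractable on worst-case designs, with a sample size polynomial in the sparsity. Here the number of outliers is proportional to the sample size.

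Section 2 gives the model and the two procedures. Section 3 states their properties and the lower bounds, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Model

For subjects $i=1,\dots,n$ and visits $j=1,\dots,m_i$, the model of Qiu et al. (2025) with a scalar treatment is
$$Y_{ij}=\theta(X_i)T_{ij}+\beta(X_i)^\top W_{ij}+\varepsilon_{ij},\qquad T_{ij}=L(X_i)^\top W_{ij}+e_{ij}.\tag{1}$$
Here $X_i\in\mathbb R^{p_x}$ are effect modifiers and $W_{ij}$ are confounders, including a constant. The errors form a location shift, so $\theta(x)$ is the treatment effect at every quantile.

We condition on the modifiers and confounders, and first consider a group of subjects with a common effect $\theta$. Corollary 3.4 removes this restriction. Stacking the $N$ observations of the group gives
$$Y=\theta T+\mu+\varepsilon,\qquad T=\nu+e,\qquad \mu,\nu\in\mathcal W.\tag{2}$$
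The known subspace $\mathcal W\subset\mathbb R^N$ contains the constant vector and is otherwise arbitrary. It may include subject indicators, or interactions of confounders with modifiers. The vectors $\mu$ and $\nu$ are unrestricted in $\mathcal W$. In (2), a single index labels an observation.

Let $P$ be the orthogonal projector onto $\mathcal W^\perp$. For $a\in(0,2)$, define
$$k=N-\dim\mathcal W,\qquad \Lambda=1+\log(N/k),\qquad \sigma=(N\Lambda/k)^{1/a-1/2},\qquad \rho=\sigma/\sqrt k .$$

**Assumption 1.** The vector $e$ is independent of $\varepsilon$. Its entries are independent, with $\operatorname{Var}(e_i)\ge1$ and $E\exp\{u(e_i-Ee_i)\}\le\exp(K^2u^2/2)$ for all $u$. Also $\|Ee\|\le K$.

The last condition allows a small approximation error in the treatment equation.

**Assumption 2.** Each subject has at most $m$ observations. The errors are independent across subjects and have a common marginal law, with $\Pr(|\varepsilon_i|>u)\le Au^{-a}$ for all $u>0$.

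Neither symmetry nor a model for within-subject dependence is required. The next assumption is needed only for the polynomial-time result that covers $a\le1$.

**Assumption 3.** Each $\varepsilon_i$ has a conditional density $f_i(\cdot\mid\varepsilon_{-i})$ given the other errors, and
$$E\sup_{|u|\ge M}|u|f_i(u\mid\varepsilon_{-i})\le AM^{-a}\qquad\text{for all }M\ge1.$$

For independent errors, this says that the density is at most $A|u|^{-1-a}$ for $|u|\ge1$. It also holds with $a=1$ for the correlated multivariate Cauchy errors simulated by Qiu et al. (2025). Indeed, given the other errors $y$ of a subject with $m_i\ge2$ visits, the conditional law is Student's with $m_i$ degrees of freedom, location $O(\|y\|)$ and scale of order $1+\|y\|$. The supremum is thus at most $C\min\{1,(1+\|y\|)^2/M^2\}$, whose expectation is $O(1/M)$.

### 2.2 Tempered Trimming Estimation

Both procedures select weights $\omega\in[0,1]^N$ and then run weighted least squares. *Deleting* an observation means setting its weight to zero. Define the symmetric matrix $Q=Q(\omega)$ by
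$$y^\top Qy=\min_{u\in\mathcal W}\sum_i\omega_i(y_i-u_i)^2 .$$
The estimate and the residual sum of squares are
$$\hat\theta_Q=\frac{T^\top QY}{T^\top QT},\qquad \mathrm{RSS}(Q)=(Y-\hat\theta_QT)^\top Q(Y-\hat\theta_QT),$$
with $0/0=0$. For a level $\alpha\in(0,1)$, put $z=K\{1+\sqrt{2\log(8/\alpha)}\}$ and
$$\mathcal I(Q)=\big\{\vartheta:\ \{T^\top Q(Y-\vartheta T)\}^2\le z^2(Y-\vartheta T)^\top Q(Y-\vartheta T)\big\}.$$

The weights must remove the extreme errors while remaining almost independent of the treatment noise. The first procedure does this with a small constant $\lambda>0$.

**Step 1.** Set $r=\lfloor\lambda^2k/\Lambda\rfloor$. For each set $O$ of $r$ observations, let $Q_O$ correspond to weight zero on $O$ and weight one elsewhere.

**Step 2.** Draw $O$ with probability proportional to $\mathrm{RSS}(Q_O)^{-\lambda k}$. If some of these sums are zero, draw uniformly among those sets.

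**Step 3.** Report $\hat\theta_{Q_O}$ and $\mathcal I(Q_O)$.

This procedure uses neither the tail index nor the error scale. A direct implementation enumerates all the sets $O$.

### 2.3 Annealed Deletion Construction

The second procedure deletes large residuals one at a time, on a decreasing sequence of scales. Fix a constant $g\ge2$, let $J=\lceil(6/a)\log_2N\rceil$, and set
$$g_t=2^tg,\qquad \gamma_t=g_t\sigma/\sqrt\Lambda,\qquad \kappa_t=\exp(-3\Lambda)\,g_t^{-a/2},\qquad \eta_t=g_t^{-a/4}.$$
When $\omega_i>0$, call $\ell_i=Q_{ii}/\omega_i$ the *residual leverage* of observation $i$. Call $i$ *active* if $Q_{ii}>g_J^{-2}$. For active $i$, let $q_i$ be the $i$th column of $Q$ divided by $\sqrt{Q_{ii}}$, and define the standardized residual $\hat x_i=q_i^\top(Y-\hat\theta_QT)$. These quantities are recomputed whenever a weight changes.

Start with all weights equal to one. For the stages $t=J,J-1,\dots,0$, perform the following steps.

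**Step (i). Raise small leverages.** While some active $i$ has $\ell_i<k/(8N)$, halve the weight of the first such $i$.

**Step (ii). Delete at random.** Record $d_i=Q_{ii}$ for every $i$. For one unit of time, run the continuous-time Markov chain that deletes each active $j$ at rate $\kappa_t\exp(|\hat x_j|/\gamma_t)$.

**Step (iii). Delete exposed observations.** Simultaneously delete all active $i$ with $Q_{ii}<(1-\eta_t)d_i$.

Report $\hat\theta_Q$ and $\mathcal I(Q)$ for the final $Q$. Each weight is halved $O(\log N)$ times, because active observations have $\omega_i\ge Q_{ii}>g_J^{-2}$. Each observation is deleted at most once. The procedure therefore needs $O(N\log N)$ weighted least squares fits, and runs in polynomial time when real arithmetic, exponentials and random draws have unit cost.

Steps (i) and (iii) deal with masking. A huge error can have a small residual only if it falls in a short interval determined by the other errors and the current weights. For fixed weights this is unlikely, but the weights depend on the error itself. Step (iii) removes an observation once the other deletions have depended on it too strongly. Step (i) ensures that few observations are removed for this reason.

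## 3 Theoretical Properties

We say that a procedure has *accuracy* $w$ if, with probability at least $1-\alpha$, the set $\mathcal I(Q)$ is an interval centered at $\hat\theta_Q$ that contains $\theta$ and has length at most $w$. The upper bounds below are uniform in $\mathcal W$, $\theta$, $\mu$ and $\nu$.

**Theorem 3.1 (Error Bound).** *Under Assumption 1, there are $\lambda$ and $k_0$, depending only on $(\alpha,K)$, such that the following hold for $k\ge k_0$.*

*(a) For every fixed vector $\varepsilon$, tempered trimming has accuracy $Ck^{-1}\min_{|O|=r}\|Q_O\varepsilon\|$, where $C=C(\alpha,K)$.*

*(b) If Assumption 2 also holds, it has accuracy $C\rho$, where $C=C(\alpha,K,a,A,m)$.*

The next theorem shows that $\rho$ cannot be improved, even for independent errors with a known law.

**Theorem 3.2 (Minimax Lower Bound).** *Let $\nu=0$ and $e\sim N(0,I)$. Let the errors be independent symmetric $a$-stable variables, with a fixed scale small enough for Assumptions 2 and 3 to hold. There is $c>0$, depending only on $a$ and this scale, such that every estimator $\tilde\theta$ satisfies*
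$$\sup_{\theta\in\mathbb R,\ \mu\in\mathcal W}\Pr(|\tilde\theta-\theta|\ge cw)\ge1/3$$
*in each of the following cases.*

*(a) The space $\mathcal W$ is arbitrary with $k\ge1$, and $w=k^{-1/2}(\max_iP_{ii})^{1/2-1/a}$.*

*(b) The integer $k$ is arbitrary with $3\log N\le k<N$, the space $\mathcal W$ is a suitable one of dimension $N-k$, and $w=\rho$.*

Thus $\rho$ is the minimax rate in the worst case over designs. In the range of part (b), consistent estimation on all designs is possible if and only if
$$k/(N\log N)^{1-a/2}\to\infty .$$
For Cauchy errors the rate is $\sqrt{N\Lambda}/k$. By comparison, least squares with Gaussian errors has rate $k^{-1/2}$ and needs only $k\to\infty$.

Part (a) shows that the loss is not confined to unusual designs. Call a design *balanced* if $\max_iP_{ii}=O(k/N)$. For every balanced design, the two bounds agree up to the factor $\Lambda^{1/a-1/2}$. This includes, with high probability, an intercept and i.i.d. Gaussian confounder vectors when $k\ge\log N$, because each $P_{ii}$ is then $1-1/N$ times a beta variable with mean $k/(N-1)$.

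**Theorem 3.3 (Polynomial-Time Inference).** *Let Assumptions 1 and 2 hold. In each case below there are $g$, $N_0$ and $C$, depending only on $\alpha$ and the constants in the hypotheses, such that the conclusion holds for $N\ge N_0$.*

*(a) If $1<a<2$ and $k\ge N^{1-a/2}$, annealed deletion with Steps (i) and (iii) omitted has accuracy $C\rho$.*

*(b) If $0<a<2$, Assumption 3 holds and $k\ge\delta N$ for a constant $\delta>0$, annealed deletion has accuracy $CN^{-1/2}$.*

For $a>1$, part (a) covers the whole range in which consistency on all designs is possible. Part (b) allows errors with no mean, and its only condition on the confounders concerns their rank.

**Corollary 3.4 (Heterogeneous Effects).** *In model (1), suppose that the treatments are uniformly bounded, and that $\theta(x)$, $\beta(x)^\top W_{ij}$ and $L(x)^\top W_{ij}$ are uniformly Lipschitz in $x$. Use the subjects within distance $h=n^{-1/(2+p_x)}$ of $x_0$. Suppose that they satisfy Assumptions 1 and 2, contribute $N\asymp nh^{p_x}$ observations, and have a confounder matrix of rank at most $(1-\delta)N$. Add independent Gaussian noise of a suitable constant variance to their responses.*

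*Then, for large $n$, tempered trimming run at level $\alpha/2$ has accuracy $Cn^{-1/(2+p_x)}$ for $\theta(x_0)$. Under Assumption 3, so does annealed deletion.*

This is the optimal rate for a Lipschitz function even with Gaussian errors and no confounding (Stone, 1980).

## 4 Discussion

The rate has a simple interpretation. Locating one extreme error uses about $\Lambda$ residual degrees of freedom, so about $k/\Lambda$ such errors can be removed. The remaining errors have variance of order $\sigma^2$, and least squares then has error $\sigma/\sqrt k$. Theorem 3.2 shows that no estimator does better in the worst case.

The results have four main limitations. First, they use the location-shift model and independent treatment noise, and they require the confounders to have rank below $N$. Second, the intervals are conservative and need the bound $K$, which is available for a treatment with known range when the treatment equation is exact. Third, annealed deletion is tuned using the constants in the assumptions. We have not optimized these constants or studied numerical performance. Finally, when $a\le1$ and $k=o(N)$, we attain the minimax rate only by enumeration. Whether it can be attained in polynomial time in that range remains open.

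## Supplementary Materials

Constants $c$ and $C$ may change from line to line. They do not depend on $\lambda$ or $g$ until these have been fixed. We write TV for total variation distance.

### S1 Preliminaries

The matrix $Q$ has three elementary properties.

**(Q1)** It is nondecreasing in each weight, and $0\preceq Q\preceq P$. In particular $QT=Qe$ and $Q(Y-\theta T)=Q\varepsilon$.

**(Q2)** If $D$ observations have been deleted, then $\sum_{i:\omega_i>0}\ell_i=\operatorname{rank}Q\ge k-D$. Indeed, with $\Omega=\operatorname{diag}(\omega)$ we have $Q=\Omega^{1/2}\Pi\,\Omega^{1/2}$, where $\Pi$ projects onto the orthogonal complement of $\Omega^{1/2}\mathcal W$ within the undeleted coordinates, and $\ell_i=\Pi_{ii}$.

**(Q3)** Deleting an active $j$ amounts to minimizing $y^\top Qy$ over $y_j$. It therefore replaces $Q$ by $Q-q_jq_j^\top$ and lowers the rank by one. Also $\|q_j\|\le1$, since $q_jq_j^\top\preceq Q$.

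Write
$$R=\varepsilon^\top Q\varepsilon,\qquad B=e^\top Qe,\qquad Z=e^\top Q\varepsilon/\sqrt R,$$
with $Z=0$ if $R=0$. By (Q1), $\|Q\varepsilon\|^2\le R$. When $B>0$,
$$\hat\theta_Q-\theta=Z\sqrt R/B,\qquad \mathrm{RSS}(Q)=R(1-Z^2/B).\tag{S1}$$

For fixed $v$ with $\|v\|\le1$, Assumption 1 gives
$$\Pr\{|v^\top e|>K(1+x)\}\le2\exp(-x^2/2),\qquad x\ge0.\tag{S2}$$
For fixed $Q$ with $\operatorname{tr}Q\ge k/4$, it also gives
$$\Pr(B<k/16)\le C\exp(-ck).\tag{S3}$$
To see this, let $\bar e=e-Ee$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), $\bar e^\top Q\bar e$ deviates from its mean by more than $x$ with probability at most $2\exp\{-c\min(x^2/\|Q\|_F^2,\,x/\|Q\|)\}$. The mean is at least $\operatorname{tr}Q$, and $\|Q\|_F^2\le\operatorname{tr}Q$. Take $x=\operatorname{tr}Q/2$ and use $\sqrt B\ge(\bar e^\top Q\bar e)^{1/2}-K$.

Let $\varepsilon^{M}$ have entries $\varepsilon_i1\{|\varepsilon_i|\le M\}$. Under Assumption 2 its mean is a constant vector, which $P$ annihilates. Its covariance matrix is block diagonal, and each block has trace at most $2mAM^{2-a}/(2-a)$. Hence
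$$E\|P\varepsilon^M\|^2\le CkM^{2-a}.\tag{S4}$$

**Lemma S1.** *Suppose that the law of $(\varepsilon,e,Q)$ is within total variation $\xi$ of a law $\mathbb P_0$ under which $e$ has its original distribution and is independent of $(\varepsilon,Q)$. Suppose also that $\mathbb P_0(\operatorname{tr}Q\ge k/4,\ R\le\bar R)\ge1-\xi'$ and $k\ge32z^2$. Then, with probability at least $1-\alpha/4-\xi-\xi'-C\exp(-ck)$, the set $\mathcal I(Q)$ is an interval centered at $\hat\theta_Q$ that contains $\theta$ and has length at most $Cz\sqrt{\bar R}/k$.*

*Proof.* We have $\theta\in\mathcal I(Q)$ if and only if $|Z|\le z$. By (S2), this fails with $\mathbb P_0$-probability at most $\alpha/4$. If $B\ge k/16$, solving the quadratic inequality shows that $\mathcal I(Q)$ has center $\hat\theta_Q$ and squared half-length
$$\frac{z^2\,\mathrm{RSS}(Q)}{B(B-z^2)}\le\frac{512z^2R}{k^2}.$$
Apply (S3) under $\mathbb P_0$, and then change measure. ∎

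### S2 Proof of Theorem 3.1

(a) Fix $\varepsilon$ and take $\lambda\le1/8$. The function $x\{1+\log(N/x)\}$ increases on $(0,N]$, so
$$\log\binom Nr\le\frac{\lambda^2k}{\Lambda}\{\Lambda+\log\Lambda+2\log(1/\lambda)\}\le\lambda k .$$
Each $Q_O$ is a projector of rank at least $k/2$. Write $R_O,B_O,Z_O$ for the corresponding quantities, and let
$$\mathcal A=\{B_O\ge k/16\text{ and }Z_O^2\le k/32\text{ for all }O\}.$$
For small $\lambda$, (S2), (S3) and a union bound give $\Pr(\mathcal A^c)\le C\exp(-ck)$.

Let $\pi$ be the sampling law in Step 2. Let $\pi_0$ be the same law with $R_O$ in place of $\mathrm{RSS}(Q_O)$, so that $\pi_0$ does not depend on $e$. Put $R_*=\min_OR_O$.

If $R_*=0$, then $\pi=\pi_0$ on $\mathcal A$ by (S1). Otherwise, on $\mathcal A$ we have $\pi(O)\propto\pi_0(O)h_O$, where
$$1\le h_O=(1-Z_O^2/B_O)^{-\lambda k}\le\exp(32\lambda Z_O^2).$$
Thus $\pi\ge\pi_0/\sum_O\pi_0(O)h_O$. In both cases, on $\mathcal A$,
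$$\mathrm{TV}(\pi,\pi_0)\le\sum_O\pi_0(O)\{\exp(32\lambda Z_O^2)-1\}.$$
By (S2), the right side has expectation at most $C\lambda$ for small $\lambda$.

Under $\pi_0$, the event $R_O>\exp(2)R_*$ has probability at most $\binom Nr\exp(-2\lambda k)\le\exp(-\lambda k)$. Lemma S1 therefore applies with
$$\xi=C\lambda+C\exp(-ck),\qquad \xi'=\exp(-\lambda k),\qquad \bar R=\exp(2)R_* .$$
Choose $\lambda$, and then $k_0$, so that the total failure probability is at most $\alpha/2$. Since $R_O=\|Q_O\varepsilon\|^2$, this proves (a).

(b) Let $M=[4AN/\{\alpha(r+1)\}]^{1/a}$, which is at most $C(N\Lambda/k)^{1/a}$. By Markov's inequality, with probability at least $1-\alpha/4$ at most $r$ errors exceed $M$ in absolute value. A set $O$ containing them gives $R_*\le\|P\varepsilon^M\|^2$. By (S4), this is at most $Ck\sigma^2$ outside a further event of probability $\alpha/4$. Combine this with the bound just proved. ∎

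### S3 Proof of Theorem 3.2

Give $\mu$ an isotropic Gaussian prior on $\mathcal W$ whose variance tends to infinity. Given $(e,\varepsilon)$, the total variation between the law of $(I-P)Y$ and this prior tends to zero. By dominated convergence, the total variation between the data laws at $\theta=0$ and $\theta=\theta_1$ has upper limit at most
$$\Delta(\theta_1)=\mathrm{TV}\big\{(e,P\varepsilon),\ (e,P\varepsilon+\theta_1Pe)\big\}.$$
By Le Cam's two-point argument, it suffices to prove $\Delta(\theta_1)\le C\theta_1/w$. Revealing auxiliary variables can only increase this distance.

**Part (a).** Let $\mathcal N_1,\dots,\mathcal N_N$ be independent unit-rate Poisson processes on $(0,\infty)$, and put $S_i=c_0\sum_{s\in\mathcal N_i}s^{-2/a}$. Each $S_i$ is positive $(a/2)$-stable. For a suitable $c_0$, we may therefore take the errors to be conditionally independent $N(0,S_i)$.

Let $v_i$ be the $i$th column of $P$, and put $\ell=\max_iP_{ii}$. Then $\sum_iv_iv_i^\top=P$ and $\|v_i\|^2\le\ell$. Given the processes, $P\varepsilon$ is Gaussian on $\mathcal W^\perp$ with covariance $\Sigma=\sum_iS_iv_iv_i^\top$. With $x_0=Pe$, this gives
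$$\Delta(\theta_1)\le\tfrac12\theta_1\big(E\,x_0^\top\Sigma^{-1}x_0\big)^{1/2}.$$

We bound the right side with a randomized Kaczmarz iteration (Strohmer and Vershynin, 2009). Start from $x_0$. At each point $s\in\mathcal N_i$, put $b_{i,s}=v_i^\top x_{s-}/\ell$ and $x_s=x_{s-}-b_{i,s}v_i$. This step lowers the squared norm by at least $(v_i^\top x_{s-})^2/\ell$. Summing over $i$ shows that
$$E\|x_s\|^2\le k\exp(-s/\ell).$$
Since $\|x_s\|$ is nonincreasing, $x_s\to0$ almost surely, and so $x_0=\sum_{i,s}b_{i,s}v_i$. By Cauchy–Schwarz, for every $y\in\mathcal W^\perp$,
$$(x_0^\top y)^2\le c_0^{-1}\Big(\sum_{i,s}b_{i,s}^2s^{2/a}\Big)\,y^\top\Sigma y .$$
Consequently
$$E\,x_0^\top\Sigma^{-1}x_0\le\frac1{c_0\ell^2}\int_0^\infty s^{2/a}E\|x_s\|^2\,ds\le Ck\,\ell^{2/a-1},$$
which proves (a).

For part (b) we need a lemma.

**Lemma S2.** *Let $\{x_j\}$ be a Poisson process on $(0,\infty)$ with intensity $c_1x^{-1-a}$, and let $\xi_j$ be independent random signs. Given $\{x_j\}$, the sum $\sum_j\xi_jx_j$ has a density whose Fisher information $\mathcal J$ for location satisfies $E\mathcal J<\infty$.*

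*Proof.* The series converges because $\sum_jx_j^2<\infty$ almost surely. We use the following result of Bobkov et al. (2014). If three independent variables have densities with total variations $b_1,b_2,b_3$, then their sum has Fisher information at most $(b_1b_2+b_1b_3+b_2b_3)/2$.

Split the points in $(0,1]$ at random into three independent, identically distributed Poisson processes. The points above one contribute an independent summand, which cannot increase the information. It therefore suffices to prove $Eb^2<\infty$, where $b$ is the total variation of the density produced by one of the three processes.

For that process, put $\phi(t)=\prod_j\cos(tx_j)$ and $\Xi=\sum_jx_j^2$. The variable $\Xi$ has all moments. By Cauchy–Schwarz with weight $1+y^2$ and Plancherel's identity, the density exists and
$$b^2\le\tfrac12\int\big\{|t\phi(t)|^2+|(t\phi(t))'|^2\big\}\,dt$$
whenever this integral is finite. Now
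$$E\phi(t)^2=\exp\Big\{-\frac{c_1}3\int_0^1\sin^2(tx)\,x^{-1-a}dx\Big\}\le C\exp(-c|t|^a).$$
Using $|\sin u|\le|u|$ and Cauchy–Schwarz,
$$\phi'(t)^2\le t^2\,\Xi\sum_jx_j^2\prod_{l\ne j}\cos^2(tx_l).$$
Mecke's formula for Poisson processes then gives
$$E\phi'(t)^2\le Ct^2E\{(1+\Xi)\phi(t)^2\}\le Ct^2\{E\phi(t)^2\}^{1/2}.$$
Hence $Eb^2<\infty$. ∎

**Part (b).** If $k>N/4$, then $\rho\asymp k^{-1/2}$ and part (a) suffices. Otherwise let $d$ be the largest integer with $2^d/d\le N/(2k)$. Then $2\le d\le2\log_2N\le k$. Maximality gives $2^d>(d+1)N/(4k)$, and hence $d+1>\log_2(N/k)$ and $2^d\ge cN\Lambda/k$.

Take $\lceil k/d\rceil\le2k/d$ disjoint blocks of $2^d$ observations, and index each block by $\xi\in\{-1,1\}^d$. On each block, the $d$ coordinate functions $\xi\mapsto\xi_l$ are orthogonal to one another and to the constant. Let $\mathcal W^\perp$ be spanned by any $k$ of these vectors.

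Then $PY$ is a function of the block statistics $2^{-d/a}\sum_\xi(\varepsilon_\xi+\theta e_\xi)\xi$. The error part of one such statistic has characteristic function
$$\exp\Big(-c\,2^{-d}\sum_\xi|t^\top\xi|^a\Big).$$
It therefore has the law of $\sum_jx_j\xi^{(j)}$, where the $\xi^{(j)}$ are independent and uniform on the cube, and $\{x_j\}$ is as in Lemma S2 with $c_1$ not depending on $d$.

Reveal $\{x_j\}$ in every block. The coordinates of the block statistics, at most $2k$ in all, are then conditionally independent with densities as in Lemma S2. Under $\theta_1$, each is shifted by an amount with second moment $\theta_1^22^{d(1-2/a)}$. A shift by $u$ has squared Hellinger distance at most $\mathcal Ju^2/4$, and this distance is subadditive over products. Thus
$$\Delta(\theta_1)^2\le C\theta_1^2\,k\,2^{d(1-2/a)}\le C\theta_1^2/\rho^2.\qquad∎$$

### S4 Proof of Theorem 3.3

We first study the *ideal chain*, which uses $x_j=q_j^\top\varepsilon$ in place of $\hat x_j$. Write $\mathbb P_0$ and $E_0$ for its law and expectation. Under $\mathbb P_0$, the vector $e$ is independent of $\varepsilon$ and of the whole path.

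Weights only decrease. Hence $R$ and all $Q_{ii}$ are nonincreasing, and an inactive observation stays inactive. Let $R_t$ and $\zeta_i^{(t)}$ be the values of $R$ and of $\sqrt{Q_{ii}}\,1\{i\text{ active}\}$ after stage $t$, and let $R_{J+1}$ be the initial value of $R$. Put
$$H_t=1+\log(1/\kappa_t),\qquad U=g_J^{1/3},\qquad\mathcal E=\{\max_i|\varepsilon_i|\le U\}.$$
Then $H_t\le C\Lambda\log g_t$. Since $g_J\ge gN^{6/a}$, we have $N\le U$ and $\Pr(\mathcal E^c)\le Cg^{-a/3}$. In case (b), $\Lambda$ and $\sigma$ are bounded, so $\gamma_t\asymp g_t$.

#### S4.1 Large errors rarely survive

**Lemma S3.** *In case (b), for every $i$, every value of $\varepsilon_{-i}$ and every $0\le t_0\le J$,*
$$\int_{-U}^UE_0\big[\zeta_i^{(t_0)}\mid\varepsilon_{-i},\ \varepsilon_i=u\big]\,du\le C\gamma_{t_0}H_{t_0}.$$

*Proof.* Fix $\varepsilon_{-i}$. Consider one stage $t$, started from given weights. Steps (i) and (iii) are deterministic functions of the weights and the deletions. The stage is therefore described by the path $h$ of deletion times and labels in Step (ii). Let $p_u(h)$ be its density when $\varepsilon_i=u$.

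Define a *protected chain* by suppressing the deletion of $i$ and every deletion that would make $Q_{ii}<(1-\eta_t)d_i$. Which transitions are suppressed does not depend on $u$. Let $\tilde p_u(h)$ be its path density.

*The protected chain depends weakly on $u$.* For almost every $u$, the derivative in $u$ of the log rate of $j$ is $\pm(q_j)_i/\gamma_t$. The score $\partial_u\log\tilde p_u$ is the compensated sum of these derivatives over the deletions. Its second moment is thus the expected sum of their squares. By (Q3), the sum of $(q_j)_i^2$ over the deletions equals the decrease in $Q_{ii}$, which is at most $\eta_td_i$. Therefore
$$\int|\partial_u\tilde p_u(h)|\,dh\le\sqrt{\eta_td_i}/\gamma_t .$$
The density is locally Lipschitz in $u$. For any bounded interval $I$ and $u_0\in I$, we thus have $\sup_I\tilde p_u\le\tilde p_{u_0}+\int_I|\partial_u\tilde p_u|\,du$. It follows that
$$\int\sup_{u\in I}\tilde p_u(h)\,dh\le1+|I|\sqrt{\eta_td_i}/\gamma_t.\tag{S5}$$

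*Survival confines $u$ to a short interval.* Suppose that $i$ is active after the stage. By Step (iii), $h$ is then a possible path of the protected chain. The ratio $p_u(h)/\tilde p_u(h)$ is the exponential of minus the integrated suppressed rates, and these include the rate of $i$ itself.

Along the fixed path $h$, the residual $x_i(s)$ is affine in $u$ with slope $\sqrt{Q_{ii}(s)}$. Hence $\int_0^1x_i(s)\,ds=b_h(u-u_h)$, where $b_h\ge\zeta_i^{(t)}$ and $u_h$ do not depend on $u$. Jensen's inequality gives
$$p_u(h)\le\tilde p_u(h)\,\Phi_h(u),\qquad\Phi_h(u)=\exp\big\{-\kappa_t\exp(b_h|u-u_h|/\gamma_t)\big\}.\tag{S6}$$
The function $\Phi_h$ is at most one, its level sets are intervals, and
$$\int\Phi_h(u)\,du=\frac{2\gamma_t}{b_h}\int_{\kappa_t}^\infty\frac{\exp(-y)}{y}\,dy\le\frac{2\gamma_tH_t}{b_h}.\tag{S7}$$

*Induction over the stages.* For $t\ge t_0$, let $G_t(\omega,u)$ be the expectation of $\zeta_i^{(t_0)}$ when stage $t$ starts from weights $\omega$ and $\varepsilon_i=u$. Put $G_{t_0-1}(\omega,u)=\sqrt{Q_{ii}(\omega)}\,1\{i\text{ active}\}$. Define
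$$A_{t_0}=2\gamma_{t_0}H_{t_0},\qquad A_t=A_{t-1}\big(1+4H_t\sqrt{\eta_{t-1}}\big).$$
We claim that for all $t\ge t_0$, all $\omega$ and all bounded intervals $I$,
$$\int_IG_t(\omega,u)\,du\le A_t\Big\{1+|I|\sqrt{\eta_tQ_{ii}(\omega)}/\gamma_t\Big\}.\tag{S8}$$

Let $\omega_h$ be the weights after a stage with path $h$. Only paths that leave $i$ active contribute to $G_t$. By (S5), (S6) and $d_i\le Q_{ii}(\omega)$, it suffices to show for each such path that
$$\int\Phi_h(u)\,G_{t-1}(\omega_h,u)\,du\le A_t .$$
For $t=t_0$, this follows from (S7) and $\sqrt{Q_{ii}(\omega_h)}\le b_h$. For $t>t_0$, write $\Phi_h=\int_0^11\{\Phi_h>v\}\,dv$ and apply (S8) for $t-1$ to each level set. By (S7), the integral is at most
$$A_{t-1}\Big\{1+\frac{2\gamma_tH_t}{b_h}\cdot\frac{\sqrt{\eta_{t-1}Q_{ii}(\omega_h)}}{\gamma_{t-1}}\Big\}\le A_t .$$
This proves (S8).

Finally, $\sum_tH_t\sqrt{\eta_{t-1}}\le C\sum_tg_t^{-a/8}\log g_t\le C$, so $A_J\le CA_{t_0}$. Apply (S8) with $t=J$ and $I=[-U,U]$, noting that $U\le C\gamma_J$. ∎

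#### S4.2 The residual sum of squares

We show that in both cases
$$E_0[R_t1_{\mathcal E}]\le Ck\sigma^2g_t^{2-a/2},\qquad0\le t\le J+1.\tag{S9}$$
For $t\ge J$, this holds because $R_t\le NU^2\le g_J$ on $\mathcal E$.

For $t<J$, put $M=g_t(N\Lambda/k)^{1/a}$ and split $R=\sum_i\varepsilon_i(Q\varepsilon)_i$ into three parts.

- The terms with $|\varepsilon_i|\le M$ sum to at most $\|P\varepsilon^M\|\sqrt R$.
- An inactive $i$ has $|(Q\varepsilon)_i|\le\sqrt{Q_{ii}R}\le\sqrt R/g_J$. On $\mathcal E$, the remaining inactive terms therefore sum to at most $NU\sqrt R/g_J\le\sqrt R$.
- An active $i$ has $(Q\varepsilon)_i=\sqrt{Q_{ii}}\,x_i$.

Hence, on $\mathcal E$ and throughout Step (ii) of stage $t$,
$$R_t\le R\le(\|P\varepsilon^M\|+1)^2+2\sum_iV_i\,|x_i|\,1\{i\text{ active}\},\tag{S10}$$
where $V_i=|\varepsilon_i|\,1\{M<|\varepsilon_i|\le U\}\,\zeta_i^{(t+1)}$.

Condition on $\varepsilon$ and the earlier stages. Observation $i$ is deleted at most once, so its integrated deletion rate has expectation at most one. By Jensen's inequality, the conditional expectation of $\int_0^1|x_i|1\{i\text{ active}\}\,ds$ is at most $\gamma_t\log(1+1/\kappa_t)\le\gamma_tH_t$. Integrating (S10) over time and using (S4) gives
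$$E_0[R_t1_{\mathcal E}]\le Ck\sigma^2g_t^{2-a}+2\gamma_tH_t\sum_iE_0V_i .$$

In case (a), use $\zeta_i^{(t+1)}\le\sqrt{P_{ii}}$ and $\sum_i\sqrt{P_{ii}}\le\sqrt{Nk}$. Since $a>1$, this gives $\sum_iE_0V_i\le C\sqrt{Nk}\,M^{1-a}$. The last term is then at most $Ck\sigma^2g_t^{2-a}\log g_t$.

In case (b), condition on $\varepsilon_{-i}$ and bound $|u|f_i(u\mid\varepsilon_{-i})$ by its supremum over $|u|\ge M$. Lemma S3 and Assumption 3 give $E_0V_i\le CM^{-a}\gamma_{t+1}H_{t+1}$. The last term is then at most $CNg_t^{2-a}\log^2g_t$.

Either bound implies (S9).

#### S4.3 The number of deletions

Let $n_t$ count the deletions in Step (ii) of stage $t$. Those with $|x_j|\le\Lambda\gamma_t$ occur at total rate at most $N\kappa_t\exp(\Lambda)\le(k/\Lambda)g_t^{-a/2}$. By (Q3), each other deletion lowers $R$ by $x_j^2>\Lambda^2\gamma_t^2$, so there are at most $R_{t+1}/(\Lambda\sigma^2g_t^2)$ of them. By (S9),
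$$E_0[n_t1_{\mathcal E}]\le C(k/\Lambda)\,g_t^{-a/2}.\tag{S11}$$

In case (b), Step (ii) lowers the sum of the residual leverages by exactly $n_t$, by (Q2) and (Q3), and raises none of them. By Step (i), each observation deleted in Step (iii) has lost at least $\eta_tk/(8N)$ of leverage. Step (iii) thus deletes at most $8n_t/(\delta\eta_t)$ observations.

In both cases, the total number $D$ of deletions satisfies $E_0[D1_{\mathcal E}]\le Ckg^{-a/4}$. Define
$$\mathcal G=\mathcal E\cap\{D\le k/2\}\cap\{R_t\le k\sigma^2g_t^2\text{ for all }t\}.$$
Markov's inequality and (S9) give $\mathbb P_0(\mathcal G^c)\le Cg^{-a/4}$.

An observation with $0<\omega_i<1$ had $\ell_i<k/(8N)$ just before its last halving, so it has $\ell_i<k/(4N)$ afterwards. By (Q2), on $\mathcal G$ and at all times,
$$\operatorname{tr}Q\ge\sum_{i:\omega_i=1}\ell_i\ge k-D-k/4\ge k/4.\tag{S12}$$

#### S4.4 Comparison with the actual chain

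Let $\chi_j=(|\hat x_j|-|x_j|)/\gamma_t$ be the log ratio of the actual to the ideal deletion rate. Call a state in Step (ii) of stage $t$ *regular* if

1. $\mathcal E$ holds, $R\le4k\sigma^2g_t^2$ and $B\ge k/16$; and
2. $|\chi_j|\le1$ for all active $j$.

Since $\hat x_j=x_j-(\hat\theta_Q-\theta)\,q_j^\top e$, condition 1 and (S1) imply
$$|\chi_j|\le32\sqrt{\Lambda/k}\;|Z|\,|q_j^\top e|.\tag{S13}$$
The ideal chain visits at most $N+J+1$ states in Step (ii), and they are independent of $e$. By (S2), (S3), (S12), (S13) and a union bound,
$$\mathbb P_0(\text{some state is not regular})\le Cg^{-a/4}+CN^2\exp\big(-c\sqrt{k/\Lambda}\big).$$
The last term tends to zero in both cases.

Let $\mathbb P'$ be the law of the chain that uses the actual rates in regular states and the ideal rates elsewhere. Write $r_j$ for the ideal rates. The likelihood ratio for jump processes gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P')=E_0\sum_t\int_0^1\sum_{j\text{ active}}r_j\{\exp(\chi_j)-1-\chi_j\}\,1\{\text{regular}\}\,ds .$$
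In a regular state the expression in braces is at most $\chi_j^2$. Insert (S13), replace the indicator by $1_{\mathcal E}$, and integrate over $e$ with $\varepsilon$ and the path fixed. By (S2), $Z^2(q_j^\top e)^2$ has bounded conditional expectation. Then (S11) gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P')\le\frac{C\Lambda}k\sum_tE_0[n_t1_{\mathcal E}]\le Cg^{-a/2}.$$

The actual law agrees with $\mathbb P'$ on paths whose states are all regular. Its distance from $\mathbb P_0$ is therefore at most
$$\mathrm{TV}(\mathbb P_0,\mathbb P')+\mathbb P_0(\text{some state is not regular})\le Cg^{-a/4}+o(1),$$
by Pinsker's inequality. Apply Lemma S1 with $\bar R=k\sigma^2g^2$ and $\xi'=Cg^{-a/4}$. Choosing $g$, and then $N_0$, large enough gives accuracy $C\rho$. In case (b), $\rho\asymp N^{-1/2}$. ∎

### S5 Proof of Corollary 3.4

Let $\mathcal W$ be the column space of the local confounder matrix, and replace $\theta$, $\beta$ and $L$ by their values at $x_0$. This leaves a remainder of norm $O(h\sqrt N)=O(1)$ in each equation of (2). The remainder in the treatment equation is deterministic, and we absorb it into $Ee$ by enlarging $K$.

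Let $b$ be the remainder in the outcome equation, and let the added noise be $N(0,\varsigma^2I)$. Given $(e,\varepsilon)$, removing $b$ changes the law of the responses by at most $\|b\|/(2\varsigma)$ in total variation. This is at most $\alpha/2$ for a large constant $\varsigma$.

The perturbed errors satisfy Assumption 2 with a larger $A$. For Assumption 3, let $\varphi$ be the density of the added noise. The new conditional densities are conditional averages of $f_i*\varphi$, so it suffices to bound these convolutions. They are bounded by $\varphi(0)$, and for $|u|\ge M\ge2$,
$$|u|(f_i*\varphi)(u)\le2\sup_{|v|\ge M/2}|v|f_i(v\mid\varepsilon_{-i})+|u|\varphi(u/2).$$
Assumption 3 is thus also preserved with a larger $A$. Apply Theorems 3.1(b) and 3.3(b) at level $\alpha/2$, and note that $N^{-1/2}\asymp n^{-1/(2+p_x)}$. ∎

## References

Barron, A.R., Cohen, A., Dahmen, W., DeVore, R.A., 2008. Approximation and learning by greedy algorithms. *Annals of Statistics* 36, 64–94.

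Bellec, P.C., Shen, Y., Zhang, C.-H., 2022. Asymptotic normality of robust M-estimators with convex penalty. *Electronic Journal of Statistics* 16. arXiv:2107.03826.

Belloni, A., Chernozhukov, V., Kato, K., 2019. Valid post-selection inference in high-dimensional approximately sparse quantile regression models. *Journal of the American Statistical Association* 114, 749–758.

Bobkov, S.G., Chistyakov, G.P., Götze, F., 2014. Fisher information and the central limit theorem. *Probability Theory and Related Fields* 159, 1–59.

Cattaneo, M.D., Jansson, M., Newey, W.K., 2018. Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113, 1350–1361.

Chandrasekaran, G., Meka, R., Stavropoulos, K., 2025. Sparse linear regression is easy on random supports. arXiv preprint.

Čížek, P., Čížková, V., 2026. Robust treatment estimation with high-dimensional controls. arXiv:2612.02095.

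Donoho, D., Montanari, A., 2016. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probability Theory and Related Fields* 166, 935–969.

d'Orsi, T., Novikov, G., Steurer, D., 2021. Consistent regression when oblivious outliers overwhelm. *International Conference on Machine Learning*.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A., 2015. Preserving statistical validity in adaptive data analysis. *Symposium on Theory of Computing*.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B., 2013. On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* 110, 14557–14562.

Feldman, V., Zrnic, T., 2021. Individual privacy accounting via a Rényi filter. *Advances in Neural Information Processing Systems*.

Forster, J., 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65, 612–625.

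Huber, P.J., 1973. Robust regression: asymptotics, conjectures and Monte Carlo. *Annals of Statistics* 1, 799–821.

Lei, L., Bickel, P.J., El Karoui, N., 2018. Asymptotics for high dimensional regression M-estimates: fixed design results. *Probability Theory and Related Fields* 172, 983–1079.

McSherry, F., Talwar, K., 2007. Mechanism design via differential privacy. *Symposium on Foundations of Computer Science*.

Qiu, Z., Wang, X., Song, X., Wang, Y., Tang, Y., 2026. Robust forest-based estimation of heterogeneous treatment effect under high-dimensional confounding. arXiv:2611.28662.

Qiu, Z., Zhu, H., Wang, W., Tang, Y., 2025. Heterogeneous quantile treatment effect estimation for longitudinal data with high-dimensional confounding. arXiv:2508.16326.

Rousseeuw, P.J., 1984. Least median of squares regression. *Journal of the American Statistical Association* 79, 871–880.

Rudelson, M., Vershynin, R., 2013. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

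Stone, C.J., 1980. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8, 1348–1360.

Strohmer, T., Vershynin, R., 2009. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications* 15, 262–278.

Wen, K., Wang, T., Wang, Y., 2025. Residual permutation test for regression coefficient testing. *Annals of Statistics* 53. arXiv:2211.16182.

Zrnic, T., Jordan, M.I., 2023. Post-selection inference via algorithmic stability. *Annals of Statistics* 51, 1666–1691.
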